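\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Wiener Limit of Nonlinear Complementary Filtering on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best accuracy with which a causal filter can fuse velocity and vector measurements on a compact Lie group is studied. The motion is arbitrary and unknown, and the vectors are observed in white noise. The velocity noise is Gaussian, with independent axes that share a known spectral density, which may be any integrable function plus a constant. It is shown that, at every noise level, the minimax time-averaged mean-square output error is at most $4/3$ of the Wiener error of the linear complementary filter, evaluated at the mean sensor gain and the decreasing rearrangement of the spectrum. The filter behind this bound is explicit but infinite dimensional. For low-pass spectra, and on $SO(3)$ for sums of a fixed number of symmetric peaks, a lower bound of the same order holds until the error saturates. For low-pass spectra and isotropic sensors that determine the state, the ratio to the Wiener error tends to one as both noises are scaled to zero. A bias and finitely many harmonics of unknown frequency leave these bounds unchanged. A version with larger constants is given for pose estimation with bounded position. Positive real loop filters are shown to miss the Wiener error by an unbounded factor, even after linearization.
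\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ttitude} and pose estimators usually combine two kinds of sensor. A rate sensor, integrated through the kinematics, is accurate over short times but drifts. Measurements of known directions or landmarks do not drift but are noisy. On the real line the problem of fusing them is solved. The error of a complementary filter does not depend on the motion, the best such filter is a Wiener filter \cite{higgins}, and its error is an explicit integral of the noise spectrum \cite{yj}.

Nonlinear complementary filters have been developed on $SO(3)$ \cite{mahony,melis} and on general Lie groups \cite{lageman,khosravian}, and filters of higher order acting on vector measurements appear in \cite{benziane}. Zlotnik and Forbes \cite{zf} brought frequency-domain design to general Lie groups. They insert a positive real system in the innovation, add an internal model for harmonics of known frequency, and shape the linearized loop against the noise spectrum. Their theorems concern convergence in the absence of random noise. This leaves open how much accuracy a knowledge of the spectrum can buy on the group, and whether the linear prediction can be reached at all.

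There are three reasons to doubt that it can. Velocity noise is stationary in the body frame, so the motion shifts and smears its spectrum. Noncommutativity rectifies high-frequency noise into drift, an effect known as coning. Finally, at finite noise levels the error leaves the region in which a linearization is valid.

The existing optimality theory addresses other questions. Cram\'er--Rao inequalities bound the error from below \cite{vantrees,bz,crb}. The extended Kalman filter is known to be efficient for certain Markov models in the limit of small noise \cite{picard}, and near-optimality on the circle for a deterministic cost is proved in \cite{coote}. For isotropic \emph{white} velocity noise, the error of an invariant filter does not depend on the motion \cite{bb}, but this property is lost when the noise is colored. The minimax causal error for a class of signals in white noise equals a channel capacity \cite{nw}, which must then be evaluated. No upper bound in terms of a general noise spectrum, valid for all motions and all noise levels, appears to be available.

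The main contribution of this paper is such a bound. For a compact group, isotropic Gaussian velocity noise of known spectrum, and vector outputs in white noise, the minimax time-averaged output error is at most $4/3$ of a Wiener integral (Theorem~\ref{thm:main}). For isotropic sensors and a low-pass spectrum, this integral is exactly the optimal error of the problem linearized at rest. In that case the three effects above together cost at most one third. If the sensors also determine the state, they cost nothing in the limit of small noise (Theorem~\ref{thm:sharp}). Deterministic harmonics can be added without changing these bounds, even when their frequencies are unknown (Theorem~\ref{thm:harm}).

The proof of the main bound uses no linearization. The filter \emph{adds} noise to the measured velocity until its spectrum consists of a flat floor and peaks. The floor is white, so it produces a Brownian motion on the group whatever the true motion may be. The peaks are learned, at a cost equal to their information rate. The split is the reverse water-filling of rate-distortion theory \cite{berger}, and the learning step uses the standard variational bound for exponential weights \cite{catoni}. The white-noise estimate combines Duncan's theorem \cite{duncan}, an entropy balance of the kind found in \cite{mwz84}, and a Riccati inequality for Fisher information in the spirit of \cite{bz}.

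Notation and classical results are collected in Sec.~\ref{sec:prelim}. The filter and its performance are treated in Sec.~\ref{sec:filter}, and harmonic disturbances in Sec.~\ref{sec:dist}. Sec.~\ref{sec:example} covers pose estimation and a comparison with positive real loop filters. Sec.~\ref{sec:concl} concludes, and the theorems are proved in the appendices.

\section{Mathematical Preliminaries and Notation}\label{sec:prelim}

Let $G$ be a connected matrix Lie group of dimension $d$, with identity $I$. Its Lie algebra $\mathfrak g$ is identified with $\R^d$ through an orthonormal basis $\xi_1,\dots,\xi_d$, and $\partial_i$ denotes the left-invariant derivative along $\xi_i$. Stratonovich differentials are marked by $\circ$. Mutual information and relative entropy are written $\mathsf I$ and $\mathsf D$, and $\cF$ is the Fourier transform.

A stationary process with spectral density $\Gamma$ has covariance $\frac1{2\pi}\int e^{j\omega t}\Gamma(\omega)\,d\omega$. Its covariance operator on $L^2(0,T)$ is denoted $C_T[\Gamma]$, and its Cameron--Martin norm is given by
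\[
\|\psi\|_\Gamma^2=\frac1{2\pi}\int\frac{|\cF\psi|^2}{\Gamma}\,d\omega .
\]
Restricting the process to an interval can only decrease this norm. Four classical results will be used.

\emph{(F1) Causal error and information} \cite{duncan,kailath}. Let $dY=z\,dt+\sqrt r\,dB$ on $[0,T]$, where $z$ has finite mean energy and is independent of the Brownian motion $B$. The integrated mean-square error of the causal conditional mean of $z$ is $2r\,\mathsf I(z;Y)$. If $z$ is centered Gaussian with covariance operator $\Sigma$, then $2\mathsf I(z;Y)=\log\det(1+\Sigma/r)$. In this case the operator $A$ that maps measurements to innovations satisfies $A^*A=(1+\Sigma/r)^{-1}$.

\emph{(F2) The Yovits--Jackson formula} \cite{yj,mwz07}. Let $\Gamma\ge0$ be even, bounded and integrable. The minimum of
\[
\frac1{2\pi}\int|1-\cF g|^2\,\Gamma\,d\omega+r\|g\|_2^2
\]
over real $g\in L^2(-\infty,0)$ is $\frac r{2\pi}\int\log(1+\Gamma/r)\,d\omega$.

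\emph{(F3) Szeg\H{o}'s theorem} \cite{kms}. If $\Gamma\ge0$ is integrable and $\varphi$ is Lipschitz with $\varphi(0)=0$, then
\[
\lim_{T\to\infty}\frac1T\tr\varphi(C_T[\Gamma])=\frac1{2\pi}\int\varphi(\Gamma)\,d\omega .
\]
The statement for smooth, compactly supported $\Gamma$ implies the general one, because the trace norm of $C_T[\Gamma]-C_T[\Gamma']$ is at most $T\|\Gamma-\Gamma'\|_1/2\pi$.

\emph{(F4) The van Trees inequality} \cite{vantrees}. Let $\vartheta$ be a scalar Gaussian variable of variance $1/\mathcal I_0$. Given $\vartheta$, let the data be Gaussian with fixed covariance and mean $\mu(\vartheta)$, where $\partial_\vartheta\mu$ is bounded and continuous in the Cameron--Martin norm. If $F$ is a bounded function of $\vartheta$ and the data, with bounded derivative in $\vartheta$, then
\[
(\E\,\partial_\vartheta F)^2\le\big(\mathcal I_0+\E\|\partial_\vartheta\mu\|^2\big)\,\E F^2 .
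\]
The first factor on the right is called the total information.

\section{Optimal Nonlinear Complementary Filter}\label{sec:filter}

\subsection{Problem Statement}

A \emph{motion} is a deterministic $C^1$ curve in $G$, with $\dot X=Xv$. Neither $X(0)$ nor any bound on $v$ is known. In integrated form, the measurements are
\begin{equation}\label{eq:model}
dV=v\,dt+dN,\qquad dY=h(X)\,dt+\sqrt r\,dB,
\end{equation}
where $h:G\to\R^\nu$, $r>0$, and
\[
N(t)=\sqrt{q_0}\,\beta(t)+\int_0^t w\,d\tau,\qquad q_0\ge0 .
\]
Here $B$ and $\beta$ are standard Brownian motions. The components of $w$ are independent centered stationary Gaussian processes with a common even spectral density $S_c\in L^1(\R)$. The processes $B$, $\beta$ and $w$ are independent.

The \emph{noise spectrum} is $S=q_0+S_c$, assumed known and nonzero. It need not be rational, bounded or continuous. It is \emph{low-pass} if it is nonincreasing in $|\omega|$. It is a \emph{sum of $n$ peaks} if $S(\omega)=\sum_{k=1}^nS_k(\omega-\Omega_k)$, with each $S_k$ even, nonnegative and nonincreasing in $|\omega|$. The symbol $S^*$ denotes $q_0$ plus the symmetric decreasing rearrangement of $S_c$.

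A \emph{filter} is a progressively measurable functional $\hat h_t(V,Y)$ with values in $\R^\nu$. Its loss and the minimax error are
\begin{align*}
J_T(\hat h,X)&=\E\int_0^T|\hat h_t-h(X(t))|^2\,dt,\\
\cR(S,r)&=\inf_{\hat h}\ \limsup_{T\to\infty}\ \sup_X\ \frac1T J_T(\hat h,X).
\end{align*}
Throughout, the outputs of all admissible motions lie in a fixed ball. Filters may therefore be taken bounded, by projecting onto that ball. A filter may also use private random variables, since averaging over them cannot increase the loss. The main theorems concern the following setting.

\begin{assumption}\label{as:compact}
The group $G$ is compact, the inner product on $\mathfrak g$ is $\Ad$-invariant, and all motions are admissible. The output is $h(X)=\Phi(X)^{-1}\bar y$ for an orthogonal representation $\Phi$, and it is not constant.
\end{assumption}

This covers $SO(3)$ with any number of reference directions, stacked in $\bar y$. With $\Phi_*$ the derivative of $\Phi$ at $I$, define
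\[
L\xi=\Phi_*(\xi)\bar y,\qquad M=L^{\mathsf T}L,\qquad\lambda=\tfrac1d\tr M^{1/2}.
\]
The matrix $M$ is the Hessian of the invariant cost $\frac12|h(\hat X)-h(X)|^2$, and it may be singular. The number $\lambda$ is the mean sensor gain. If an estimate on the group is required, let $\hat X$ minimize $|h(\hat X)-\hat h|$. By the triangle inequality this multiplies the loss by at most four.

The benchmark comes from the scalar problem with $X\in\R$ and $h(X)=\lambda X$. A linear complementary filter there is a filter for the integrated velocity noise, whose spectrum at the output is $\lambda^2S/\omega^2$ \cite{higgins}. The corresponding Wiener error is
\[
\cW_\lambda(S,r)=\frac r{2\pi}\int_{\R}\log\Big(1+\frac{\lambda^2S(\omega)}{r\omega^2}\Big)d\omega .
\]
Under Assumption~\ref{as:compact}, set
\begin{equation}\label{eq:W}
\cW=d\,\cW_\lambda(S^*,r).
\end{equation}
If $M=\lambda^2\mathbf 1$ and $S$ is low-pass, $\cW$ is the Wiener error of \eqref{eq:model} linearized at rest.

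\subsection{Filter Design}

This subsection does not use Assumption~\ref{as:compact}. Let $\{\hat h^\alpha\}$ be a jointly measurable, uniformly bounded family of filters, indexed by a Polish space with a probability measure $\Pi$. For a bounded filter $g$, put
\[
\Lambda_t(g)=\exp\Big(\frac1r\int_0^t g^{\mathsf T}dY-\frac1{2r}\int_0^t|g|^2d\tau\Big).
\]
The stochastic integral is defined under Wiener measure for $Y$, with $\alpha$ and $V$ as parameters, so no knowledge of the motion is needed. The \emph{aggregate} of the family is the filter
\begin{equation}\label{eq:agg}
\hat h_t=\frac{\int\hat h^\alpha_t\,\Lambda_t(\hat h^\alpha)\,\Pi(d\alpha)}{\int\Lambda_t(\hat h^\alpha)\,\Pi(d\alpha)} .
\end{equation}

\begin{lemma}\label{lem:agg}
Let $Q$ be a probability measure on the index set that may depend on $V$ and on the true motion, but not on $B$. Then
\[
J_T(\hat h,X)\le\E\!\int\!Q(d\alpha)\!\int_0^T\!|\hat h^\alpha-h(X)|^2dt+2r\,\E\,\mathsf D(Q\|\Pi).
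\]
\end{lemma}

\emph{Proof} Each $\Lambda(g)$ solves $d\Lambda=r^{-1}\Lambda g^{\mathsf T}dY$. By the stochastic Fubini theorem, the denominator of \eqref{eq:agg} solves this equation with $g=\hat h$, so it equals $\Lambda_t(\hat h)$. Jensen's inequality gives
\[
\log\Lambda_T(\hat h)\ge\int\log\Lambda_T(\hat h^\alpha)\,Q(d\alpha)-\mathsf D(Q\|\Pi).
\]
For every bounded filter $g$,
\[
2r\log\Lambda_T(g)=\int_0^T\!\big(|h|^2-|g-h|^2\big)dt+2\sqrt r\int_0^T\!g^{\mathsf T}dB .
\]
The last term has zero mean given $V$. Substituting and taking expectations proves the claim. $\Box$

Fix a level $q>0$ with $q\ge q_0$, and a bounded filter $\hat h^\circ$ designed for white velocity noise of intensity $q$. The proposed filter has three steps.
\begin{enumerate}
\item Draw an independent Gaussian process $N'$ whose derivative has spectral density $(q-S)^+$ on each axis, and form $V'=V+N'$.
\item For each path $\alpha\in L^2_{\rm loc}$, run $\hat h^\alpha=\hat h^\circ(V'-\int\alpha,\,Y)$.
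\item Aggregate by \eqref{eq:agg}, where $\Pi$ is the law of a stationary Gaussian process with spectral density $(S-q)^+$ on each axis.
\end{enumerate}

\begin{proposition}\label{prop:color}
For every $q>0$ with $q\ge q_0$,
\[
\cR(S,r)\le\cR(q,r)+\frac{d\,r}{2\pi}\int_{\R}\log^+\frac{S(\omega)}q\,d\omega .
\]
\end{proposition}

\emph{Proof} The noise $N+N'$ has spectrum $q+S_a$, where $S_a=(S-q)^+\le S_c$ is integrable. The filter depends on the velocity measurement only through $V'$. Its loss may therefore be computed in the model
\[
dV'=(v+a)\,dt+\sqrt q\,d\beta ,
\]
where $a$ has law $\Pi$, and $a$, $\beta$ and $B$ are independent.

Fix the motion and $T$. Let $Q$ be the conditional law of $a$ given $V'$ on $[0,T]$. This measure depends on the motion, but it is used only in the analysis. If $\alpha$ is drawn from $Q$, then $(\alpha,V',B)$ has the same law on $[0,T]$ as $(a,V',B)$. The filter with index $a$ receives $v\,dt+\sqrt q\,d\beta$. Hence the first term in Lemma~\ref{lem:agg} is exactly the loss of $\hat h^\circ$ under white noise, for the same motion.

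By (F1), the second term is
\[
2r\,\mathsf I(a;V'|_{[0,T]})=d\,r\log\det(1+C_T[S_a]/q),
\]
which does not depend on the motion. Divide by $T$, apply (F3), and take the infimum over $\hat h^\circ$. $\Box$

\subsection{Error Dynamics}

Let Assumption~\ref{as:compact} hold. Let $Z$ be a dead-reckoned state, $dZ=Z\circ dV$, and define the group error $\tilde X=ZX^{-1}$. Then
\begin{subequations}\label{eq:err}
\begin{align}
d\tilde X&=\tilde X\circ(\Ad_X\,dN),\label{eq:erra}\\
d\tilde Y:=\Phi(Z)\,dY&=\Phi(\tilde X)\bar y\,dt+\sqrt r\,d\tilde B .\label{eq:errb}
\end{align}
\end{subequations}
Because $\Phi(Z)$ is orthogonal, $\tilde B$ is a standard Brownian motion independent of $\tilde X$. For white noise these dynamics give a bound equal to the linear Riccati value, at every noise level.

\begin{proposition}\label{prop:white}
Under Assumption~\ref{as:compact}, $\cR(q,r)\le d\lambda\sqrt{qr}$ for all $q,r>0$.
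\end{proposition}

\emph{Proof} Take $Z(0)=I$. Since $\Ad_X$ is orthogonal, $\tilde X$ is a Brownian motion on $G$ with generator $\frac q2\Delta$, where $\Delta=\sum_i\partial_i^2$. The motion affects its law only through $\tilde X(0)$, as in \cite{bb}.

Let $\hat h_t$ be $\Phi(Z(t))^{-1}$ times the causal conditional mean of $\Phi(\tilde X(t))\bar y$ given $\tilde Y$, computed for a Haar distributed $\tilde X(0)$. This conditional mean is equivariant under $(\tilde X,\tilde Y)\mapsto(g\tilde X,\Phi(g)\tilde Y)$, so its loss is the same for every $\tilde X(0)$. By (F1), every motion has
\begin{equation}\label{eq:duncan}
J_T(\hat h,X)=2r\,\mathsf I(\tilde X;\tilde Y|_{[0,T]}),
\end{equation}
where the right side refers to the Haar initial condition.

To bound the information, put $\delta=T/n$ and freeze $\tilde X$ in \eqref{eq:errb} at its value at $k\delta$ on each interval $[k\delta,(k+1)\delta)$. The observation paths converge uniformly as $n\to\infty$. Mutual information is lower semicontinuous under weak convergence, so a bound that is uniform in $n$ suffices. In the frozen model, the increments
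\[
y_k\sim\mathcal N\big(\delta\,\Phi(\tilde X(k\delta))\bar y,\ \delta r\mathbf 1\big),\qquad 0\le k<n,
\]
are sufficient statistics. The information is therefore
\[
\mathsf I_n=\sum_k\mathsf I\big(\tilde X(k\delta);y_k\,\big|\,y_0,\dots,y_{k-1}\big).
\]

For $t\le T+1$, let $p_t$ be the conditional density of $\tilde X(t)$, relative to normalized Haar measure, given those $y_k$ with $k\delta\le t$. It is smooth and positive. Choose the basis so that $M=\operatorname{diag}(m_i)$, and set
\[
\mathcal H(t)=\E\!\int p_t\log p_t,\qquad F_i(t)=\E\!\int\frac{(\partial_ip_t)^2}{p_t}.
\]
Both vanish before the first update.

At the $k$th update, $\mathcal H$ increases by the $k$th term of $\mathsf I_n$, and $F_i$ increases by $\delta m_i/r$. Indeed, $\partial_i\log p$ gains the score of $y_k$, which has mean zero and variance $\delta m_i/r$ given the state and the earlier data.

Between updates $\partial_tp=\frac q2\Delta p$, so $\dot{\mathcal H}=-\frac q2\sum_iF_i$. The inner product is $\Ad$-invariant, so $\partial_i$ commutes with $\Delta$ and $\partial_ip$ solves the same heat equation. Consequently,
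\[
\big(\partial_t-\tfrac q2\Delta\big)\frac{(\partial_ip)^2}p=-q\,p\sum_l(\partial_l\partial_i\log p)^2 .
\]
Keep only the term $l=i$, and use $\int p\,\partial_i^2\log p=-\int(\partial_ip)^2/p$. Jensen's inequality then gives $\dot F_i\le-qF_i^2$.

The jumps of $F_i$ total $Tm_i/r$, and $F_i\ge0$. Thus $q\int_0^{T+1}F_i^2\,dt\le Tm_i/r$, and the Cauchy--Schwarz inequality yields
\[
\int_0^{T+1}F_i\,dt\le\sqrt{T(T+1)\,m_i/(qr)} .
\]
No update occurs in $[T,T+1]$. Hence $\mathcal H(T+1)\le c_q$, the logarithm of the maximum of the transition density at time one. It follows that
\begin{align*}
\mathsf I_n&=\mathcal H(T+1)+\frac q2\sum_i\int_0^{T+1}F_i\,dt\\
&\le c_q+\tfrac12\,d\lambda\sqrt{T(T+1)\,q/r}.
\end{align*}
Substitution in \eqref{eq:duncan} completes the proof. $\Box$

\subsection{Performance Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:compact} hold, and let $\cW$ be given by \eqref{eq:W}. Then the following statements hold for every $r>0$.
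\begin{enumerate}[(i)]
\item For every noise spectrum $S$,
\[
\cR(S,r)\le\tfrac43\,\cW .
\]
\item Suppose that $S$ is low-pass and put $n=1$, or suppose that $G=SO(3)$ and $S$ is a sum of $n$ peaks. Then
\[
\cR(S,r)\ge\Big(\kappa+\sqrt{d\,n^{3/2}/\cW}\,\Big)^{-2},
\]
where $\kappa=|\Phi_*(\xi)^2\bar y|/|\Phi_*(\xi)\bar y|^2$ and $\xi$ is a unit eigenvector for the largest eigenvalue of $M$.
\end{enumerate}
\end{theorem}

\emph{Proof} See Appendix~\ref{app:main}.

The zero filter gives $\cR\le|\bar y|^2$. In the cases covered by item (ii), the minimax error is therefore of exact order $\min\{\cW,1\}$, with constants that depend only on $G$, $h$ and $n$. In particular, on $SO(3)$ the center frequency of a vibration peak does not affect this order, although on the real line a peak becomes harmless as its frequency grows. The reason is that a spin can move the peak to zero frequency.

The constant $4/3$ cannot be replaced by any number below one, as the next result shows.

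\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:compact} hold, let $h$ be injective, and let $M=\lambda^2\mathbf 1$. For every noise spectrum $S$ and every $r>0$,
\[
\limsup_{\epsilon\to0}\epsilon^{-2}\,\cR(\epsilon^2S,\epsilon^2r)\le\cW .
\]
If $S$ is low-pass, the limit exists and equals $\cW$.
\end{theorem}

\emph{Proof} See Appendix~\ref{app:sharp}.

The lower bound uses only motions with velocity of order $\epsilon$. For small low-pass noise, near-rest is thus the hardest regime, and no tumbling can raise the time-averaged error to leading order. The upper bound is approached by group-valued linearized filters with periodic restarts. These are finite-dimensional Kalman--Bucy filters when $S$ is rational.

\section{Disturbance Rejection}\label{sec:dist}

Suppose now that the velocity measurement is
\[
dV=(v+b)\,dt+dN .
\]
Here $b$ belongs to the set $\cD$ of finite sums
\[
b(t)=\sum_{k=1}^n(a_k\cos\omega_kt+a_k'\sin\omega_kt),\qquad a_k,a_k'\in\R^d .
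\]
Constant bias is included. In contrast to \cite{zf}, the frequencies and their number are unknown. Let $J_T(\hat h,X,b)$ denote the loss, and put
\[
\cR_{\cD}(S,r)=\inf_{\hat h}\ \sup_{b\in\cD}\ \limsup_{T\to\infty}\ \sup_X\ \frac1TJ_T(\hat h,X,b).
\]

\begin{theorem}\label{thm:harm}
Let the outputs of the admissible motions be uniformly bounded.
\begin{enumerate}[(i)]
\item If $q_0>0$, then for every bounded filter $\hat h^\circ$ there is a filter $\hat h$ such that, for each $b\in\cD$,
\[
J_T(\hat h,X,b)\le J_T(\hat h^\circ,X,0)+O(\log T)
\]
uniformly in $X$.
\item For every $S$ and every $\delta>0$,
\[
\cR(S,r)\le\cR_{\cD}(S,r)\le\cR(S+\delta,r).
\]
In particular, Theorems~\ref{thm:main} and \ref{thm:sharp} hold with $\cR_{\cD}$ in place of $\cR$.
\end{enumerate}
\end{theorem}

\emph{Proof} See Appendix~\ref{app:harm}.

\section{Pose and Attitude Estimation Examples}\label{sec:example}

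\subsection{$SE(3)$ Filter Design}

Proposition~\ref{prop:color} turns a white-noise bound on any group into a bound for general spectra. Let $X=(R,p)\in SE(3)$, with body-frame velocity $v=(v_R,v_p)\in\R^6$. The outputs are $h_i=R^{\mathsf T}(\bar y_i-p)$ for finitely many landmarks $\bar y_i\in\R^3$. A motion is admissible if $|p(t)-\bar y_i|\le D$ for all $i$ and $t$. Assume that some position $p\ne\bar y_1$ satisfies these constraints.

\begin{proposition}\label{prop:pose}
Write $\cW_1=\cW_1(S^*,r)$. For every $S$ and $r$,
\[
\cR(S,r)\le c\,(\cW_1+\cW_1^2),
\]
where $c$ depends only on $D$ and the number of landmarks. If $S$ is a sum of $n$ peaks, then $\cR(S,r)\ge c'\min\{\cW_1,1\}$, where $c'>0$ depends only on $D$, the landmarks and $n$.
\end{proposition}

\emph{Proof} For white noise of intensity $q$, use a linear sensor-based filter in the style of \cite{batista}. In It\^o form, with $\hat h_i(0)=0$,
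\[
d\hat h_i=-dV_R\times\hat h_i-dV_p+k\,(dY_i-\hat h_i\,dt).
\]
Since $\dot h_i=-v_R\times h_i-v_p$, the error $z=\hat h_i-h_i$ satisfies
\begin{align*}
\tfrac d{dt}\E|z|^2&=-2k\,\E|z|^2+2q\,\E|\hat h_i|^2+3q+3k^2r\\
&\le-(2k-4q)\E|z|^2+q(4D^2+3)+3k^2r .
\end{align*}
Choose $k=4q+\sqrt{q(4D^2+3)/(3r)}$. Then $\E|z(t)|^2\le D^2e^{-kt}+6kr$, so $\cR(q,r)$ is at most a constant times $\sqrt{qr}+qr$. The upper bound follows from Proposition~\ref{prop:color}, with $q$ chosen by Lemma~\ref{lem:43} of Appendix~\ref{app:main} for $\lambda=1$.

For the lower bound, hold the position fixed at an admissible $p\ne\bar y_1$. The translational measurement is then independent noise, and what remains is an $SO(3)$ problem. Apply Theorem~\ref{thm:main}(ii) and $\cW_\lambda\ge\min\{1,\lambda^2\}\cW_1$. $\Box$

\subsection{Comparison with Positive Real Loop Filters}

Let Assumption~\ref{as:compact} hold with $M=\mathbf 1$. Linearized at rest, the observers of \cite{zf} have error dynamics $sx=w-K(s)(x+n_y)$, where $n_y$ is white with intensity $r$. The transfer matrix $K$ is the sum of the loop filter and the disturbance observer. It is rational, proper and positive real. With $P(s)=(s\mathbf 1+K(s))^{-1}$, the steady-state error is
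\[
\mathcal E=\frac1{2\pi}\int\big(S\|P(j\omega)\|_F^2+r\|\mathbf 1-j\omega P(j\omega)\|_F^2\big)d\omega .
\]

\begin{proposition}\label{prop:gap}
Let $S=\gamma r\Omega^2$ for $|\omega|\le\Omega$ and $S=0$ otherwise, where $\gamma>8\pi^5$. Every proper rational positive real $K$, of any order, has
\[
\mathcal E\ge\frac{d\,r\Omega}{2\pi}\Big(\frac\gamma8\Big)^{1/5},
\]
whereas $\cW\le\frac{d\,r\Omega}\pi\big(2+\log(1+\gamma)\big)$.
\end{proposition}

\emph{Proof} By scaling, take $r=\Omega=1$. Direct integration gives $\pi\cW/d=\log(1+\gamma)+2\sqrt\gamma\arctan\gamma^{-1/2}$, which proves the second claim.

Each diagonal entry $p$ of $P$ is positive real, with $sp(s)\to1$ as $s\to\infty$. Let $\mathcal E_p$ be its contribution to $\mathcal E$. It may be assumed finite, so that $p$ has no poles on the imaginary axis. Put $\sigma=\max\{1,2\mathcal E_p\}$. The point-evaluation bound in $H^2$ gives
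\[
|1-\sigma p(\sigma)|^2\le\mathcal E_p/(2\sigma)\le1/4 .
\]
By the Poisson formula, $p(x)/x$ is nonincreasing for $x>0$. Hence $p(1)\ge p(\sigma)/\sigma\ge1/(2\sigma^2)$.

The function $g=p^{-1/2}$ satisfies $|g|\le\sqrt2\operatorname{Re}g$, and $\operatorname{Re}g$ is positive and harmonic in the right half-plane. Therefore
\[
\int_{-1}^1|g(j\omega)|\,d\omega\le2\sqrt2\,\pi\,g(1)\le4\pi\sigma .
\]
Jensen's inequality gives $\int_{-1}^1|p(j\omega)|^2d\omega\ge2(2\pi\sigma)^{-4}$. Thus $\sigma\ge2\mathcal E_p\ge\gamma/(8\pi^5\sigma^4)$. It follows that $\sigma>1$ and $\mathcal E_p=\sigma/2\ge(\gamma/8)^{1/5}/2\pi$. Summing over the diagonal completes the proof. $\Box$

By Theorem~\ref{thm:main}, the nonlinear error over all motions can be held to order $\log\gamma$. The positive real designs have error at least of order $\gamma^{1/5}$, even in the linearized model at rest.

\section{Conclusion}\label{sec:concl}

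The attainable accuracy of complementary filtering on compact Lie groups has been studied for isotropic Gaussian velocity noise and white output noise. The minimax time-averaged output error never exceeds $4/3$ of the rearranged Wiener integral. For low-pass spectra, that integral gives the correct order up to saturation. It also gives the exact small-noise limit when the sensors are isotropic and determine the state. Unknown bias and harmonics do not change these conclusions. Two questions remain open: whether $4/3$ can be replaced by one at all noise levels, and whether a finite-dimensional filter can meet a bound of this kind for rational spectra.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $u>0$, let $\ell(u)\in[0,\infty]$ be half the measure of the set $\{\omega:\lambda^2S(\omega)/r>u^2\}$. Since $\log(1+a^2/\omega^2)=\int_0^a2u\,du/(u^2+\omega^2)$, Fubini's theorem gives
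\begin{equation}\label{eq:layer}
\cW_\lambda(S^*,r)=\frac{2r}\pi\int_0^\infty\arctan\frac{\ell(u)}u\,du .
\end{equation}
Item (i) follows from Propositions~\ref{prop:color} and \ref{prop:white} and the next lemma.

\begin{lemma}\label{lem:43}
For every noise spectrum $S$ and all $r,\lambda>0$, there is a $q>0$ with $q\ge q_0$ such that
\begin{equation}\label{eq:43}
\lambda\sqrt{qr}+\frac r{2\pi}\int\log^+\frac Sq\,d\omega\le\frac43\,\cW_\lambda(S^*,r).
\end{equation}
\end{lemma}

\emph{Proof} Let $u_0=\sup\{u:\ell(u)>\pi u/2\}\in(0,\infty)$ and $c=\pi u_0/2$. Since $\ell$ is nonincreasing, $\ell\ge c$ on $(0,u_0)$ and $\ell\le c$ on $(u_0,\infty)$. Take $q=ru_0^2/\lambda^2$. Then $q\ge q_0$, because $\ell(u)=\infty$ whenever $u^2<\lambda^2q_0/r$. The left side of \eqref{eq:43} equals
\[
\frac{2r}\pi\Big(\frac\pi2u_0+\int_{u_0}^\infty\frac{\ell(u)}u\,du\Big).
\]
Put $\chi(x)=\frac43\arctan x-x$. By \eqref{eq:layer}, it suffices to show that
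\[
\int_0^{u_0}\!\Big(\frac43\arctan\frac\ell u-\frac\pi2\Big)du+\int_{u_0}^\infty\!\chi\Big(\frac\ell u\Big)du\ge0 .
\]

In the first integral, $\arctan(\ell/u)\ge\pi/2-u/c$. This integral is therefore at least $(\frac\pi6-\frac4{3\pi})u_0>0.09\,u_0$.

The function $\chi$ is concave on $[0,\infty)$, with $\chi(0)=0$, $\chi(1)>0$ and $\chi(\frac\pi2)>\frac43-\frac\pi2>-\frac12(\frac\pi2-1)$. Hence $\chi(x)\ge-\frac12(x-1)^+$ on $[0,\frac\pi2]$. The second integral is therefore at least
\[
-\frac12\int_{u_0}^c\Big(\frac cu-1\Big)du=-\frac{u_0}2\Big(\frac\pi2\log\frac\pi2-\frac\pi2+1\Big),
\]
which exceeds $-0.07\,u_0$. The sum is positive. $\Box$

The lower bounds use a perturbation built from the Wiener filter.

\begin{lemma}\label{lem:test}
Let $S$ be low-pass, let $m>0$, and let $0<P<\cW_{\sqrt m}(S,r)/m$. There exist a smooth, even, compactly supported $\Gamma\ge0$ and a real Schwartz function $\psi$ with $\psi(0)=1$ such that
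\begin{equation}\label{eq:test}
\|\psi\|_\Gamma^2+\|\dot\psi\|_S^2+\frac mr\int_{-\infty}^0\psi^2\,dt<\frac1P .
\end{equation}
\end{lemma}

\emph{Proof} Since $S$ is monotone in $|\omega|$, there is a smooth, even, compactly supported $\Gamma_0$ with $0\le\Gamma_0\le S/\omega^2$ and
\[
P_1:=\frac r{2\pi m}\int\log(1+m\Gamma_0/r)\,d\omega>P .
\]
Let $g$ be the minimizer in (F2) for $\Gamma_0$ and noise intensity $r/m$. Define $\psi$ by $\cF\psi=(1-\cF g)\Gamma_0$. The optimality condition is $\psi=(r/m)g$ on $(-\infty,0)$. Also, $\|\psi\|_{\Gamma_0}^2=\psi(0)-\int\psi g$. Therefore
\[
P_1=\|\psi\|_{\Gamma_0}^2+\frac mr\int_{-\infty}^0\psi^2\,dt=\psi(0).
\]
The last two expressions are continuous in $g\in L^2$. Replace $g$ by a nearby function of compact support, so that $\psi$ is Schwartz, and divide $\psi$ by $\psi(0)$. Since $\|\dot\psi\|_S\le\|\psi\|_{\Gamma_0}$, the last two terms on the left of \eqref{eq:test} sum to less than $1/P$. Finally, take $\Gamma$ to be a large multiple of $\Gamma_0$. $\Box$

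Item (ii) can now be proved. Let $\ell_k$ be the function $\ell$ associated with the peak $S_k$, where $S_1=S$ in the low-pass case. Then $\ell(u)\le\sum_k\ell_k(u/\sqrt n)$. By \eqref{eq:layer} and the subadditivity of $\arctan$,
\[
\cW_\lambda(S^*,r)\le\sqrt n\sum_k\cW_\lambda(S_k,r).
\]
Let $m\ge\lambda^2$ be the largest eigenvalue of $M$. For some $k$,
\begin{equation}\label{eq:peak}
\cW_{\sqrt m}(S_k,r)\ge\cW/(d\,n^{3/2}).
\end{equation}

Apply Lemma~\ref{lem:test} to $S_k$. Let $\theta$ be a stationary Gaussian process with spectral density $\Gamma$, independent of the noises. Its paths are smooth. Consider the random motion
\[
X(\tau)=\exp(\theta(\tau)\xi)\exp(\tau\eta).
\]
In the low-pass case, take $\eta=0$ and $\Omega_k=0$. On $SO(3)$, take $\eta\perp\xi$ such that $\Ad_{\exp(-\tau\eta)}$ rotates $\xi$ at the rate $\Omega_k$. The velocity
\[
v=\eta+\dot\theta\,\Ad_{\exp(-\tau\eta)}\xi
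\]
is affine in $\theta$. The derivatives of the output with respect to $\theta(\tau)$ satisfy $|h'|^2=m$ and $|h''|=\kappa m$.

Fix $t$ and put $\psi_t=\psi(\cdot-t)$. Decompose $\theta=\vartheta\psi_t+\theta_\perp$, where $\vartheta$ is Gaussian with variance $\|\psi\|_\Gamma^{-2}$ and is independent of $\theta_\perp$. Then
\[
\|\partial_\vartheta v\|_S^2=\frac1{2\pi}\int\frac{\omega^2|\cF\psi(\omega)|^2}{S(\omega+\Omega_k)}\,d\omega\le\|\dot\psi\|_{S_k}^2 .
\]
The output on $[0,t]$ contributes at most $\frac mr\int_{-\infty}^0\psi^2$ to the information. By \eqref{eq:test}, the total information is less than $1/P$.

For a bounded filter, put $e^2=\E|\hat h_t-h(X(t))|^2$. Apply (F4), conditionally on $\theta_\perp$, to $F=(h-\hat h_t)^{\mathsf T}h'$ evaluated at time $t$, and average using the Cauchy--Schwarz inequality. Since $\partial_\vartheta F=m+(h-\hat h_t)^{\mathsf T}h''$ and $\E F^2\le me^2$,
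\[
m-\kappa me\le e\sqrt{m/P}.
\]
Thus $e^2\ge(\kappa+(mP)^{-1/2})^{-2}$ for every $t$. The law of the motion does not depend on $t$, so the same bound holds for $\sup_XJ_T/T$. Let $mP$ increase to $\cW_{\sqrt m}(S_k,r)$ and use \eqref{eq:peak}. $\Box$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

By rescaling the output and $\epsilon$, assume that $\lambda=r=1$. The noises in \eqref{eq:model} are then $\epsilon N$ and $\epsilon B$, and $L$ is an isometry.

\subsection{Upper Bound}

Fix $T\ge1$ and divide time into blocks of length $T$. The first block does not affect the long-run average. Shift time so that any later block is $[0,T]$. The symbol $O(\epsilon^k)$ denotes a random quantity whose $L^p$ norm is at most $c_{p,T}\epsilon^k$ for every finite $p$, uniformly in the motion and the block.

Put $U=\Ad_X$, which is deterministic and orthogonal. Write \eqref{eq:erra} in It\^o form and iterate it once. Since $G$ is compact, the Burkholder--Davis--Gundy inequality gives, in any fixed representation,
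\begin{equation}\label{eq:expand}
\tilde X(\sigma)^{-1}\tilde X(t)=\mathbf 1+\epsilon\int_\sigma^tU\,dN+O(\epsilon^2)
\end{equation}
for each $\sigma\ge-1$, uniformly over $t\in[\sigma,T]$.

\emph{Restart.} Let $Z^0$ be dead-reckoned on $[-1,0]$ from $Z^0(-1)=I$. By \eqref{eq:errb} and \eqref{eq:expand},
\[
\bar h:=\Phi(Z^0(0))^{-1}\!\int_{-1}^0\Phi(Z^0)\,dY=h(X(0))+O(\epsilon).
\]
Choose $Z(0)$ to minimize $|h(\cdot)-\bar h|$, and dead-reckon $Z$ over the block. The map $h$ is an embedding of a compact manifold, so it is bi-Lipschitz. Hence $\tilde X(0)=\exp(\epsilon x_0)$, where the moments of $x_0$ have bounds independent of $\epsilon$ and $T$. It follows that
\[
\tilde X=\mathbf 1+\epsilon x+O(\epsilon^2),\qquad x(t)=x_0+\int_0^tU\,dN .
\]
The filter can compute
\[
dy:=\epsilon^{-1}L^{\mathsf T}(d\tilde Y-\bar y\,dt)=(x+O(\epsilon))\,dt+dB',
\]
where $B'$ is a standard Brownian motion in $\R^d$ independent of $(Z,N,x_0)$.

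\emph{Linear filter.} For a continuous path $O$ of orthogonal matrices, let $\Sigma^O$ be the covariance kernel of $x_0'+\int_0^tO\,dN$, where $x_0'$ is an independent standard Gaussian vector. Let $g^O_t$ be the kernel of the optimal causal estimate of this process at time $t$ in unit white noise. It is obtained by applying $(1+\Sigma^O|_{[0,t]})^{-1}$ to $\Sigma^O(\cdot,t)$. This resolvent is a contraction, so $O\mapsto g_t^O$ is bounded and Lipschitz from the uniform norm to $L^2$, uniformly in $t\le T$. Define
\[
\hat x(t)=\int_0^tg_t^{\Ad_Z}\,dy,\qquad\hat X=\exp(-\epsilon\hat x)Z .
\]
Since $\Ad_Z=\Ad_{\tilde X}U=U+O(\epsilon)$,
\begin{gather*}
\hat x(t)=\int_0^tg_t^U\,(x\,d\sigma+dB')+O(\epsilon),\\
|h(\hat X)-h(X)|=\epsilon|\hat x-x|+O(\epsilon^2).
\end{gather*}

By linearity, the leading part of $\hat x-x$ is the sum of two terms. The first is the error of the matched filter, with $x_0'$ in place of $x_0$. By (F1), its mean energy is $\log\det(1+\Sigma^U)$. The second is the innovation response to the constant $z=x_0'-x_0$. By (F1), its energy is $\langle z,(1+\Sigma^U)^{-1}z\rangle$. This is at most $|z|^2$, because $\Sigma^U$ dominates the covariance operator of the constant process $x_0'$. Therefore
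\begin{equation}\label{eq:block}
\limsup_{\epsilon\to0}\frac{\cR}{\epsilon^2}\le\frac1T\Big(\sup_U\sqrt{\log\det(1+\Sigma^U)}+c\Big)^2,
\end{equation}
where $c$ does not depend on $T$.

\emph{Removal of the motion.} Let $\mathcal J$ be the integration operator on $L^2(0,T)$. Its singular values are $1/\omega_i$, where $\omega_i=\pi(i-\frac12)/T$. Let $C=q_0+C_T[S_c]$, and let $c_1\ge c_2\ge\cdots$ be its singular values. Both operators act on each of the $d$ axes. Apart from the initial condition, $\Sigma^U$ equals $\mathcal JUCU^*\mathcal J^*$.

Multiplication by $U$ is unitary. By Horn's inequality \cite{gk}, the product of the $k$ largest singular values of $\mathcal JUC^{1/2}$ is at most the corresponding product for $\mathcal J$ times that for $C^{1/2}$, for every $k$. The function $x\mapsto\log(1+e^{2x})$ is convex and increasing. Hence, for every motion,
\[
\log\det(1+\Sigma^U)\le d\log(1+T)+d\sum_i\log\Big(1+\frac{c_i}{\omega_i^2}\Big).
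\]
With $n_T(u)=\#\{i:c_i>u^2\}$,
\[
\frac1T\sum_i\log\Big(1+\frac{c_i}{\omega_i^2}\Big)=\int_0^\infty\frac1T\sum_{i\le n_T(u)}\frac{2u}{u^2+\omega_i^2}\,du .
\]
By (F3), $n_T(u)/T\to\ell(u)/\pi$ for almost every $u$. The integrand therefore tends to $\frac2\pi\arctan(\ell(u)/u)$. It is at most $\tanh(Tu)\le1$. For $u^2>q_0$, it is also at most
\[
\frac{2n_T(u)}{Tu}\le\frac{\|S_c\|_1}{\pi u(u^2-q_0)} .
\]
Dominated convergence and \eqref{eq:layer} show that the upper limit of the right side of \eqref{eq:block}, as $T\to\infty$, is at most $\cW$.

\subsection{Lower Bound}

Let $S$ be low-pass and $0<P<\cW/d$. Take $\Gamma$ and $\psi$ from Lemma~\ref{lem:test} with $m=1$. Let $\theta$ have $d$ independent stationary Gaussian components with spectral density $\Gamma$. Consider the random motion with $X(0)=I$ and $v=\epsilon\dot\theta$.

Fix $t$ and $i$, and decompose $\theta_i=\vartheta\psi_t+\theta_{i,\perp}$ as in Appendix~\ref{app:main}. Then $\partial_\vartheta X(\tau)=\epsilon X(\tau)\zeta_i(\tau)$, where
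\[
\zeta_i(\tau)=\int_0^\tau\dot\psi_t(\sigma)\,\Ad_{X(\tau)^{-1}X(\sigma)}\xi_i\,d\sigma .
\]
In particular, $|\zeta_i|\le\|\dot\psi\|_1$. The adjoint map in the integrand differs from the identity by at most $c\epsilon\int_\sigma^\tau|\dot\theta|$. Since $\dot\theta$ is stationary and $\psi$ is Schwartz,
\[
\big(\E|\zeta_i(\tau)-\psi_t(\tau)\xi_i|^2\big)^{1/2}\le\frac{c\,\epsilon}{1+t-\tau}+|\psi(-t)|
\]
for $0\le\tau\le t$. Moreover, $|\partial_\vartheta h|=\epsilon|\zeta_i|$ because $M=\mathbf 1$. The mean total information is thus at most
\[
\|\psi\|_\Gamma^2+\|\dot\psi\|_S^2+\E\int_0^t|\zeta_i|^2d\tau .
\]
By \eqref{eq:test}, this is less than $1/P$ for all $\epsilon\le\epsilon_0$ and $t\ge t_0$, for suitable $\epsilon_0$ and $t_0$.

For a bounded filter, put $e^2=\E|\hat h_t-h(X(t))|^2$ and $F_i=(h-\hat h_t)^{\mathsf T}\partial_ih$, evaluated at $X(t)$. The vectors $\partial_ih$ are orthonormal, so $\sum_i\E F_i^2\le e^2$. The second derivatives of $h$ are bounded, so
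\[
\E\,\partial_\vartheta F_i\ge\epsilon\big(1-c\epsilon-|\psi(-t)|-ce\big).
\]
Applying (F4) for each $i$ and summing gives
\[
\epsilon\sqrt{dP}\,\big(1-c\epsilon-|\psi(-t)|-ce\big)\le e .
\]
The constants do not depend on the filter. Solve for $e$, average over $t$, and let first the horizon tend to infinity and then $\epsilon$ tend to zero. This gives $\liminf_{\epsilon\to0}\epsilon^{-2}\cR\ge dP$. Finally, let $dP$ increase to $\cW$. $\Box$

\section{Proof of Theorem \ref{thm:harm}}\label{app:harm}

For integers $n,m\ge1$, let $\cD_{n,m}$ be the finite set of disturbances with $n$ terms whose scalar parameters all lie in $2^{-m}\mathbb Z\cap[-2^m,2^m]$. Define $\Pi$ by spreading the mass $2^{-n-m}$ uniformly over $\cD_{n,m}$. Let $\hat h$ be the aggregate of the filters $\hat h^\circ(V-\int b',\,Y)$, with $b'$ distributed according to $\Pi$.

Fix $b\in\cD$. For large $T$, round its parameters to the grid with $m=\lceil3\log_2T\rceil$. The resulting $b'$ satisfies
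\[
\|b-b'\|_{L^2(0,T)}=O(T^{-3/2}),\qquad-\log\Pi(b')=O(\log T).
\]
By the Cameron--Martin formula and Pinsker's inequality, the law of $V-\int b'$ on $[0,T]$ is within $\|b-b'\|_{L^2(0,T)}/(2\sqrt{q_0})$, in total variation, of the law of the undisturbed measurement. The integrated squared error is at most a constant times $T$. The filter with index $b'$ therefore has loss at most $J_T(\hat h^\circ,X,0)+O(1)$, uniformly in $X$. The proof of Lemma~\ref{lem:agg} uses only the independence of $V$ and $B$, so the lemma applies here. Taking $Q$ to be the point mass at $b'$ proves item (i).

The first inequality in item (ii) holds because $0\in\cD$. For the second, let the filter add white noise of intensity $\delta$ to the velocity measurement, and apply item (i). Finally, $(S+\delta)^*=S^*+\delta$, and $\cW_\lambda(S^*+\delta,r)\to\cW_\lambda(S^*,r)$ as $\delta\to0$ by dominated convergence. The bounds of Theorems~\ref{thm:main} and \ref{thm:sharp} therefore pass to $\cR_{\cD}$. $\Box$

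\end{document}
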